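\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\dr}{\,\mathrm{d}\rv}
\DeclareMathOperator{\sspan}{span}

\begin{document}
\title[A short proof for the inverse power method]{A Short Convergence Proof for the Inverse Power Method for Hermitian PDE Eigenvalue Problems}
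\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the inverse power method on operator level for Hermitian eigenvalue problems with a G\aa{}rding inequality and a compactly embedded energy space. Altmann and Froidevaux showed that a subsequence of the iterates converges to an eigenfunction. We give a short proof that the entire sequence converges in the energy norm for every non-zero starting function. It uses no spectral theorem, no weak convergence, no subsequences, and no prior knowledge that an eigenvalue exists. With one additional estimate, the proof also covers the linearized lossless Drude-Lorentz model of a two-dimensional photonic crystal, where the embedding is not compact. If the poles of this model are distinct and have non-zero residues, then the limit yields an eigenfunction of the nonlinear problem. Otherwise, the electric field may tend to zero.
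\end{abstract}

\maketitle

{\tiny{\bf Key words.} inverse power method, Krylov space, rational eigenvalue problem, photonic crystals}\\
\indent
{\tiny{\bf AMS subject classifications.} {\bf 65N25}, {\bf 65J10}, {\bf 47A75}}

\section{Introduction}
Eigenvalue iterations for partial differential equations (PDE) can be formulated before any mesh is chosen. Their convergence is then a property of the PDE itself, which makes this point of view attractive in connection with mesh refinement. Motivated by band-gap computations for photonic crystals, Altmann and Froidevaux analyzed the inverse power method in this way. Their main convergence theorem \cite[Th.~3.1]{AF19} concerns Hermitian problems with a G\aa{}rding inequality and a compact embedding. It states that the iterates converge, up to a subsequence, to an eigenpair. A variant \cite[Th.~4.9]{AF19} treats a linearized Drude-Lorentz model, for which compactness fails, and asserts the $L^2$-convergence of a subsequence.

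The iteration is classical and is also known as Kellogg's method \cite{Kel22,Kol83}. The proofs known to us are of three types. First, one may expand the starting function into eigenfunctions of the compact resolvent, cf.~\cite{ESL95} and \cite[Rem.~3.3]{AF19}. This gives the convergence of the entire sequence in a few lines, but only after the existence and completeness of the eigenfunctions have been established. Second, one may prove that the Rayleigh quotients decrease, extract subsequences, and identify their limits. This is the approach of \cite{Boz16,AF19}. A related analysis in \cite{HL17} scales the iterates by powers of the smallest eigenvalue, whose existence is shown beforehand, and allows the limit to vanish. Third, there are direct contraction estimates as in \cite{Yse16}. These presuppose an isolated smallest eigenvalue and an initial Rayleigh quotient below the remaining spectrum.
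\medskip

In the first part of this paper, we prove \cite[Th.~3.1]{AF19} for the entire sequence by an argument which needs none of these preparations. We restrict the resolvent to the closed Krylov space of the starting function and scale it to norm one. The unnormalized iterates then form a Cauchy sequence, because all their inner products belong to a single monotone sequence of numbers. If their limit were zero, the powers of the scaled resolvent would tend to zero on the whole Krylov space and, by compactness, in norm. This is impossible for a Hermitian operator of norm one. In this way, the existence of an eigenfunction and the convergence of the iteration are obtained at once.

The ingredients are old, and the simplification lies in their combination. The monotone sequence consists of the Schwarz constants, which underlie the iteration arguments of Schmidt \cite{Sch07} and Kellogg \cite{Kel22}. The Cauchy property is a special case of the convergence of monotone sequences of Hermitian operators \cite{RSN55}. The use of compactness, or of compactness up to a strict contraction, to obtain convergence in norm is familiar from the uniform ergodic theorem \cite{YK41}. None of these results is invoked below.
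\medskip

The second part concerns the lossless Drude-Lorentz model in the linearized form of \cite{SB11,EKE12,AF19}. Here we obtain the convergence of the entire sequence in the energy norm as well. Compactness is replaced by an inequality which reflects that eigenvalues do not accumulate at a pole from the right. This spectral fact is known, see \cite{ELT17} and the perturbation theory in \cite[Ch.~9]{BS87}, but we derive the inequality directly. This part is longer than the proof of \cite[Th.~4.9]{AF19}, since we also settle whether the limit of the electric field is non-zero, which is not addressed there. It is non-zero for all starting functions if and only if the poles are distinct and have non-zero residues. The Newton iteration of \cite{AF19} is not considered here.
\medskip

Section~\ref{sect:prelim} fixes the assumptions and introduces the resolvent. The main theorem is proved in Section~\ref{sect:power}, and Section~\ref{sect:nonlinear} extends it to the photonic crystal model.

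\section{Preliminaries}\label{sect:prelim}
An \emph{eigenpair} is a pair $(u,\lambda)\in\V\times\C$ with $u\neq0$ and
\begin{equation}\label{eq:evp}
  a(u,v)=\lambda\,(u,v)\qquad\text{for all } v\in\V.
\end{equation}
All sesquilinear forms are linear in their first argument.

\subsection{General setting}
The following three assumptions are implied by \cite[Ass.~2.1--2.3]{AF19}.

\begin{assumption}[Function spaces]\label{ass:spaces}
The complex Banach space $\V$ is continuously embedded in a complex Hilbert space $\cH$ with inner product $(\cdot\,,\cdot)$ and norm $\|\cdot\|$.
\end{assumption}

\begin{assumption}[Compactness]\label{ass:compact}
Bounded subsets of $\V$ are precompact in $\cH$.
\end{assumption}

\begin{assumption}[Sesquilinear form]\label{ass:form}
The form $a\colon\V\times\V\to\C$ is Hermitian and continuous. There are $\alpha>0$ and $\beta\ge0$ such that $a_\beta:=a+\beta\,(\cdot\,,\cdot)$ satisfies $a_\beta(v,v)\ge\alpha\,\|v\|_\V^2$ for all $v\in\V$.
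\end{assumption}

\subsection{Operator formulation}
By Assumptions~\ref{ass:spaces} and~\ref{ass:form}, the space $\V$ is a Hilbert space with the inner product $a_\beta$. The Riesz representation theorem thus provides a bounded operator $T\colon\cH\to\V$, the \emph{resolvent}, with
\begin{equation}\label{eq:T}
  a_\beta(Tf,v)=(f,v)\qquad\text{for all } f\in\cH,\ v\in\V.
\end{equation}
Since $(f,Tg)=a_\beta(Tf,Tg)$, it is Hermitian and non-negative as an operator in $\cH$. It is injective on $\V$, because $a_\beta(Tv,v)=\|v\|^2$. Further, \eqref{eq:evp} is equivalent to $u=(\lambda+\beta)\,Tu$.

Let $G$ be any bounded, Hermitian, and non-negative operator in a Hilbert space. The Cauchy-Schwarz inequality for the form $(G\,\cdot\,,\cdot)$, applied to $v$ and $Gv$, reads
\begin{equation}\label{eq:CS}
  \|Gv\|^4\le(Gv,v)\,(G^2v,Gv).
\end{equation}
For $\|G\|\le1$, the last factor is at most $\|Gv\|^2$, and we obtain
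\begin{equation}\label{eq:chain}
  \|Gv\|^2\le(Gv,v)\le\|v\|^2.
\end{equation}
We also recall that $\|G^2\|=\|G\|^2$, which follows from $\|Gv\|^2=(G^2v,v)$.

\section{The Inverse Power Method on Operator Level}\label{sect:power}
In this section, we prove the main theorem. Afterwards, we read off the limit and the speed of convergence.

\subsection{Convergence of the iteration}
Let $u^0\in\V\setminus\{0\}$. In terms of the resolvent, the iteration \cite[Eq.~(3.2)]{AF19} is given by
\begin{equation}\label{eq:iter}
  u^j=\mu^{j-1}\,T\tilde u^{j-1},\qquad
  \tilde u^j:=\frac{u^j}{\|u^j\|},\qquad
  \mu^j:=\frac{a_\beta(u^j,u^j)}{\|u^j\|^2}>0.
\end{equation}
No iterate vanishes, since $T$ is injective on $\V$. The eigenvalue is approximated by $\lambda^j:=\mu^j-\beta$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:spaces}--\ref{ass:form} hold and let $u^0\in\V\setminus\{0\}$. Then there is an eigenpair $(u^\star,\lambda^\star)$ of \eqref{eq:evp} with $\|u^\star\|=1$ such that the entire sequences defined by \eqref{eq:iter} satisfy $u^j\to u^\star$ in $\V$ and $\lambda^j\to\lambda^\star$.
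\end{theorem}

\begin{proof}
Let $\cK$ be the closure of $\sspan\{u^0,Tu^0,T^2u^0,\dots\}$ in $\cH$. The restriction $T|_\cK$ is a non-zero operator from $\cK$ to $\cK$. We set
\[
  \mu^\star:=1/\|T|_\cK\|,\qquad S:=\mu^\star\,T|_\cK,
\]
so that $S$ is Hermitian and non-negative with $\|S\|=1$.

\emph{Step 1: The sequence $S^nu^0$ converges.} Put $t_n:=(S^nu^0,u^0)$. For $G=S$ and $v=S^nu^0$, estimate \eqref{eq:chain} says $0\le t_{2n+2}\le t_{2n+1}\le t_{2n}$. Hence, $t_n$ converges and
\[
  \|S^nu^0-S^mu^0\|^2=t_{2n}-2\,t_{n+m}+t_{2m}\to0\qquad\text{as } n,m\to\infty.
\]
Thus, $S^nu^0$ has a limit $w\in\cK$, and $Sw=w$.

\emph{Step 2: The limit is not zero.} Suppose that $w=0$. Then $S^nv\to0$ for every $v=T^ju^0$. Due to $\|S^n\|\le1$, this extends to all $v\in\cK$ and holds uniformly on precompact sets (cover such a set by finitely many small balls). By Assumption~\ref{ass:compact}, the image of the unit ball under $S$ is precompact. Therefore, $\|S^{n+1}\|\to0$, which contradicts $\|S^{2^k}\|=\|S\|^{2^k}=1$.

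\emph{Step 3: Normalization.} The function $u^\star:=w/\|w\|$ satisfies $u^\star=\mu^\star Tu^\star$. It is thus an eigenfunction for $\lambda^\star:=\mu^\star-\beta$. By \eqref{eq:iter}, we have $\tilde u^j=S^ju^0/\|S^ju^0\|\to u^\star$ in $\cH$, and hence $T\tilde u^{j-1}\to u^\star/\mu^\star$ in $\V$. Since $\mu^j$ is the Rayleigh quotient of $T\tilde u^{j-1}$, it tends to that of $u^\star$, which is $\mu^\star$. Consequently, $u^j=\mu^{j-1}T\tilde u^{j-1}\to u^\star$ in $\V$.
\end{proof}

\subsection{Limit and rate}
The two following remarks recover what is usually deduced from an eigenfunction expansion. They are not needed for Theorem~\ref{thm:main}.

\begin{remark}\label{rem:limit}
For any eigenpair $(e,\lambda)$, the numbers
\[
  (S^nu^0,e)=\Big(\frac{\lambda^\star+\beta}{\lambda+\beta}\Big)^{n}\,(u^0,e)
\]
converge to $(w,e)$. This gives $(u^0,e)=0$ if $\lambda<\lambda^\star$ and $(u^0-w,e)=0$ if $\lambda=\lambda^\star$. Hence, $\lambda^\star$ is the smallest eigenvalue whose eigenspace is not orthogonal to $u^0$, and $w$ is the orthogonal projection of $u^0$ onto this eigenspace.
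\end{remark}

\begin{remark}
By Step~1 and density, the distance of $S^nv$ to $\sspan\{w\}$ tends to zero for all $v\in\cK$. Thus, $S^nv\to0$ on the invariant subspace $\cK':=\{v\in\cK \mid (v,w)=0\}$, and the argument of Step~2 yields $q:=\|S|_{\cK'}\|<1$. As $u^0-w\in\cK'$, we get $\|S^nu^0-w\|\le q^n\,\|u^0-w\|$. All maps in Step~3 are locally Lipschitz continuous, so that $\|u^j-u^\star\|_\V=\mathcal{O}(q^j)$.
\end{remark}

\section{Extension to a Nonlinear Model Problem}\label{sect:nonlinear}
We now turn to the photonic crystal of \cite[Sect.~4]{AF19}. Assumption~\ref{ass:compact} fails for its linearization. Since this assumption was used in Step~2 only, this is the only step which has to be modified.

\subsection{The Drude-Lorentz model and its linearization}
Let $\Omega\subset\R^2$ be the periodicity cell of a lattice. It is split into a non-empty open set $\Omega_2$ and its complement $\Omega_1$, with indicator functions $\chi_2$ and $\chi_1$. We fix a wave vector $\kk\in\R^2$, constants $\alpha_1,\alpha_2>0$, and real parameters $\xi_\ell,\eta_\ell$ for $\ell=1,\dots,L$, and we abbreviate
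\[
  \nabla_\kk:=\nabla+i\kk,\qquad
  \varepsilon_\infty:=\alpha_1\chi_1+\alpha_2\chi_2,\qquad
  b_\ell:=\xi_\ell\eta_\ell,\qquad
  \Xi:=\sum_{\ell}\xi_\ell^2.
\]
Further, let $H:=L^2(\Omega)$, $V:=H^1_{\rm per}(\Omega)$, $X:=\chi_2H$, and $(u,v)_X:=\int_{\Omega_2}u\,\overline v\dr$. The nonlinear problem \cite[Eq.~(4.5)]{AF19} asks for an electric field $u\in V\setminus\{0\}$ and a number $\lambda$ with
\begin{equation}\label{eq:nonlin}
  (\nabla_\kk u,\nabla_\kk v)_H+\Xi\,(u,v)_X
  =\lambda\,(\varepsilon_\infty u,v)_H+\sum_{\ell\colon b_\ell\neq0}\frac{b_\ell^2}{\eta_\ell^2-\lambda}\,(u,v)_X
\end{equation}
for all $v\in V$. It is part of the problem that $\lambda$ is not a pole of the sum.

The linearization acts on $\V:=V\times X^L$ and $\cH:=H\times X^L$. For $z=[u;x]$ and $z'=[v;y]$, we define
\begin{align*}
  (z,z')&:=(\varepsilon_\infty u,v)_H+\sum_\ell(x_\ell,y_\ell)_X,\\
  a(z,z')&:=(\nabla_\kk u,\nabla_\kk v)_H+\sum_\ell(\xi_\ell u-\eta_\ell x_\ell,\ \xi_\ell v-\eta_\ell y_\ell)_X.
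\end{align*}
Because of $a(z,z)\ge\|\nabla_\kk u\|_H^2$ and $\|\nabla u\|_H\le\|\nabla_\kk u\|_H+|\kk|\,\|u\|_H$, Assumptions~\ref{ass:spaces} and~\ref{ass:form} hold for every shift $\beta>0$. We fix such a shift. Written out, the eigenvalue problem \eqref{eq:evp} is the block system \cite[Eq.~(4.7)]{AF19}, namely
\begin{subequations}\label{eq:lin}
\begin{align}
  (\nabla_\kk u,\nabla_\kk v)_H+\Big(\Xi\,u-\sum_\ell b_\ell x_\ell,\,v\Big)_X&=\lambda\,(\varepsilon_\infty u,v)_H
  &&\text{for all } v\in V,\label{eq:lin:a}\\
  (\eta_\ell^2-\lambda)\,x_\ell&=b_\ell\,\chi_2u
  &&\text{for } \ell=1,\dots,L.\label{eq:lin:b}
\end{align}
\end{subequations}
The next assumption excludes redundant auxiliary variables. It holds, e.g., for the material in \cite[Sect.~6.2]{AF19}.

\begin{assumption}[Minimal realization]\label{ass:min}
The numbers $\eta_\ell^2$ are pairwise distinct, and all $b_\ell$ are non-zero.
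\end{assumption}

In the following, $\hat u(\gv)$ denotes the Fourier coefficient of $u$ for the plane wave $e^{i\gv\cdot\rv}$, where $\gv$ runs through the reciprocal lattice.

\begin{lemma}\label{lem:equiv}
If $([u;x],\lambda)$ is an eigenpair of \eqref{eq:lin} with $u\neq0$, then $(u,\lambda)$ solves \eqref{eq:nonlin}. Eigenpairs with $u=0$ exist if and only if Assumption~\ref{ass:min} is violated.
\end{lemma}

\begin{proof}
Let $u\neq0$ and suppose that $\lambda=\eta_m^2$ with $b_m\neq0$. Then $u$ vanishes in $\Omega_2$ by \eqref{eq:lin:b}, and testing \eqref{eq:lin:a} with $v\in C_c^\infty(\Omega_2)$ gives $\sum_\ell b_\ell x_\ell=0$. Testing with plane waves now yields $(|\gv+\kk|^2-\lambda\alpha_1)\,\hat u(\gv)=0$ for all $\gv$. Thus, $u$ is a trigonometric polynomial which vanishes on an open set, contrary to $u\neq0$. Hence, $\lambda$ is not a pole, and inserting \eqref{eq:lin:b} into \eqref{eq:lin:a} gives \eqref{eq:nonlin}.

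For $u=0$, system \eqref{eq:lin} reduces to $\sum_\ell b_\ell x_\ell=0$ and $(\eta_\ell^2-\lambda)\,x_\ell=0$. Under Assumption~\ref{ass:min}, the second condition leaves at most one non-zero $x_\ell$, which the first one rules out. Conversely, if $b_m=0$, we take $x_m=\chi_2$. If all $b_\ell$ are non-zero and $\eta_m^2=\eta_n^2$ with $m\neq n$, we take $x_m=b_n\chi_2$ and $x_n=-b_m\chi_2$. In both cases, the other components are zero and $\lambda=\eta_m^2$.
\end{proof}

\subsection{A substitute for compactness}
The resolvent $T$ is the sum of a diagonal operator and a non-negative operator which is controlled by the electric field. This leads to the following estimate, in which $I$ denotes the identity.

\begin{lemma}\label{lem:gap}
Let $\mu>0$ and $B:=I-\mu T$. Then there are a constant $\kappa>1$ and a subspace $\cN\subset\cH$ of finite codimension such that
\[
  (Bf,f)\le\kappa\,\|Bf\|^2\qquad\text{for all } f\in\cN.
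\]
\end{lemma}

\begin{proof}
Write $f=[f_0;f_1;\dots;f_L]$, $Tf=[u;x]$, and $d_\ell:=1/(\eta_\ell^2+\beta)$. Testing \eqref{eq:T} with functions $[0;y]$ shows $x_\ell=d_\ell f_\ell+d_\ell b_\ell\chi_2u$. This means that $T=D+C$ with
\[
  Df:=[0;\,d_1f_1;\dots;d_Lf_L],\qquad
  Cf:=[u;\,d_1b_1\chi_2u;\dots;d_Lb_L\chi_2u].
\]
Clearly, $\|Cf\|^2\le c_1\|u\|_H^2$ for some constant $c_1>0$. By the choice of $d_\ell$, we have $a_\beta(Cf,[0;y])=0$ for all $y\in X^L$, and in particular $a_\beta(Cf,Df)=0$. Therefore,
\[
  (f,Cf)=a_\beta(Tf,Cf)=a_\beta(Cf,Cf)\ge\|\nabla_\kk u\|_H^2.
\]

The operator $R:=I-\mu D=B+\mu C$ multiplies each component of $f$ by a real number~$r$. As there are only finitely many of these numbers, there is a constant $c_2\ge1$ with $r\le c_2r^2$ for all of them. Thus, $(Rf,f)\le c_2\|Rf\|^2$ and
\begin{align*}
  (Bf,f)&=(Rf,f)-\mu\,(Cf,f)\\
  &\le c_2\,\|Bf+\mu Cf\|^2-\mu\,\|\nabla_\kk u\|_H^2\\
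  &\le2c_2\,\|Bf\|^2+\mu\,\big(2c_1c_2\mu\,\|u\|_H^2-\|\nabla_\kk u\|_H^2\big).
\end{align*}
Let $\cN$ consist of all $f$ such that $\hat u(\gv)=0$ for the finitely many $\gv$ with $|\gv+\kk|^2<2c_1c_2\mu$. For $f\in\cN$, the last bracket is non-positive by Parseval's identity. This proves the claim with $\kappa:=2c_2$.
\end{proof}

\subsection{Convergence of the iteration}
We apply \eqref{eq:iter} to the linearized problem and denote the iterates by $z^j=[u^j;x^j]$. This is the iteration \cite[Eq.~(4.9)]{AF19}.

\begin{theorem}\label{thm:nonlin}
Let $\beta>0$ and $z^0\in\V\setminus\{0\}$. Then there is an eigenpair $(z^\star,\lambda^\star)$ of \eqref{eq:lin} with $\|z^\star\|=1$ such that the entire sequences satisfy $z^j\to z^\star=[u^\star;x^\star]$ in $\V$ and $\lambda^j\to\lambda^\star$. In particular, $u^j\to u^\star$ in $V$. If $u^\star\neq0$, which is always the case under Assumption~\ref{ass:min}, then $(u^\star,\lambda^\star)$ solves the nonlinear eigenvalue problem~\eqref{eq:nonlin}.
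\end{theorem}

\begin{proof}
The last assertion follows from Lemma~\ref{lem:equiv}. For the others, define $\cK$, $\mu^\star$, and $S$ as in the proof of Theorem~\ref{thm:main}, with $z^0$ as starting function. Steps~1 and~3 of that proof apply unchanged, and it remains to show that $w=\lim S^nz^0$ is not zero.

We use Lemma~\ref{lem:gap} with $\mu=\mu^\star$. On $\cK$, the operator $B=I-S$ is non-negative. For $f\in\cN\cap\cK$ and $h:=Bf$, estimate \eqref{eq:CS} thus gives
\[
  \|h\|^4\le(Bf,f)\,(Bh,h)\le\kappa\,\|h\|^2\,(Bh,h).
\]
Together with \eqref{eq:chain}, this implies
\[
  \|Sh\|^2\le(Sh,h)=\|h\|^2-(Bh,h)\le\theta^2\,\|h\|^2,\qquad\theta:=\sqrt{1-1/\kappa}<1.
\]
By continuity, $\|Sh\|\le\theta\,\|h\|$ holds on the closure $\cM$ of $B(\cN\cap\cK)$.

The space $\cM$ has finite codimension in $\cK$. To see this, write $\cK=(\cN\cap\cK)+\cE$ with $\dim\cE<\infty$. Every $S^nz^0=z^0-B(z^0+\dots+S^{n-1}z^0)$ lies in $\sspan\{z^0\}+B\cE+\cM$. Being the sum of a finite-dimensional and a closed subspace, this space is closed and hence equal to $\cK$.

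Let $\Pi$ be the orthogonal projection of $\cK$ onto $\cM$. Then $\|S\Pi\|\le\theta$, and $S(I-\Pi)$ has finite rank. If $w=0$, then $S^n\to0$ uniformly on precompact subsets of $\cK$, as in Step~2. Consequently,
\[
  \|S^{n+1}\|\le\|S\Pi\|+\|S^nS(I-\Pi)\|<1
\]
for all large $n$. This again contradicts $\|S^{2^k}\|=1$.
\end{proof}

If Assumption~\ref{ass:min} is violated, we may start with an eigenvector $[0;x]$ from Lemma~\ref{lem:equiv} and obtain $u^j=0$ for all $j$. The following example shows that a non-zero $u^0$ does not prevent a vanishing limit.

\begin{example}[Drude term]
Let $L=1$, $\eta_1=0$, and $\xi_1\neq0$, which is admissible in \cite[Eq.~(4.2)]{AF19}. Then $a(z,z)=\|\nabla_\kk u\|_H^2+\xi_1^2\,\|u\|_X^2$. This vanishes only for $u=0$, since $\nabla_\kk u=0$ forces $|u|$ to be constant. Hence, the smallest eigenvalue of \eqref{eq:lin} is zero, with eigenspace $\{0\}\times X$. Remark~\ref{rem:limit} relies only on Step~1 and on $w\neq0$, so it applies here. It shows that $u^j\to0$ for every $u^0$ as soon as $x^0\neq0$. Thus, the statement of \cite[Th.~4.9]{AF19}, which allows any $x^0$, has to be read either with Assumption~\ref{ass:min} or with $u^\star=0$ as a possible limit. Theorem~\ref{thm:nonlin} contains both readings.
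\end{example}

\section{Conclusion}
Scaling the resolvent by its norm on the Krylov space splits the analysis of the inverse power method into two short parts. The scaled iterates converge for every Hermitian problem with a G\aa{}rding inequality, and compactness is only needed to keep their limit away from zero. For the lossless Drude-Lorentz model, an estimate on a subspace of finite codimension serves the same purpose. In both settings, the entire sequence converges in the energy norm. In the second one, the limit solves the nonlinear problem for every non-zero starting function, provided that the realization is minimal.

\end{document}
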